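# Optimal Decomposition Algorithms for Variational Inequality Problems with Many Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Decomposition methods for monotone variational inequality problems slow down as the number $Q$ of blocks grows. We determine how much of this loss is unavoidable. The problems considered have a public monotone Lipschitz cost that acts on the sum of $Q$ private convex sets. They are normalized by the Lipschitz constant and by the size of that sum. The blocks may perform any computation and exchange any messages of polynomial length. We prove that, in the worst case over the dimension, the best dual gap attainable in $T$ rounds has exact order $\sqrt{\min\{Q,T\}}/T$ for $Q\ge2$. Accuracy $\epsilon$ therefore costs $\Theta(\min\{\sqrt Q/\epsilon,\,1/\epsilon^2\})$ rounds. If every block has at most $N$ vertices, a self-tuning logit method attains the gap $O(\sqrt{\ln N\ln T}/T)$ for every $Q$. Together with the rate $O(1/\sqrt T)$, this is optimal within a factor $O(\ln T)$ when $Q$ is unrestricted and $N$ exceeds a fixed power of $T$. For gradient costs, all these rates are squared. We apply the results to traffic assignment and to distributed nonsmooth optimization.

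**Key Words:** Variational inequality problem, decomposition, communication rounds, lower bound, traffic assignment.

## 1. Introduction

Let $X_1,\dots,X_Q$ be nonempty compact convex subsets of $R^P$, called blocks, and let $C:R^P\to R^P$ be monotone. With $X=X_1+\cdots+X_Q$, we consider the following problem:

$$\text{[VI]}\qquad \text{Find } x^*\in X \text{ such that } \langle C(x^*),\,x-x^*\rangle\ge0\quad\text{for all } x\in X .$$

In traffic assignment, $X_q$ is the set of flows of commodity $q$, $X$ is the set of total flows, and $C$ is the travel cost. Writing $\mathbb B$ for the Euclidean unit ball, we assume throughout that

$$\|C(x)-C(x')\|\le\|x-x'\|\ \text{ for all } x,x',\qquad X\subset\mathbb B,\qquad X_q\subset \mathbb B\ \text{ for all } q. \tag{1.1}$$

Section 5 gives the scaling that leads to (1.1). The error of $x\in X$ is measured by the dual gap

$$\mathrm{gap}(x)=\max_{u\in X}\ \langle C(u),\,x-u\rangle .$$

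The problem is called *symmetric* if $C=\nabla f$. In that case we also use the *potential error* $f(x)-\min_X f$.

Iwaoka, Fukushima and Ibaraki [11] proposed a primal-dual proximal point algorithm in which the blocks respond in parallel to a common price. For traffic assignment, their convergence proof needs a proximal parameter $c<1/\sqrt{Q+1}$, because the coupling matrix has norm $\sqrt{Q+1}$. The same norm limits the steps of the methods in [5, 16]. Yet problem VI depends only on $C$ and $X$, and does not see how $X$ is divided. Methods of Frank–Wolfe type [9, 12] have bounds free of $Q$, but converge more slowly in $T$. It is natural to ask whether better block subproblems, or richer messages than prices and flows, could give the fast rate without the factor $\sqrt Q$.

To cover all such possibilities, we use the following model. The mapping $C$ and the numerical parameters are public, while $X_q$ is known only to block $q$. In each round of a *scheme*, all blocks simultaneously broadcast $B$ bits each. A message may be any function of the sender's set, the earlier messages, and shared or private random coins. After $T$ rounds, block $q$ outputs a point $x_q\in X_q$, and the error is that of $\sum_q x_q$. A coordinator needs no separate treatment, since every block can repeat its computations.

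For messages of polynomial length, and in the worst case over $P$, we prove that the optimal gap and the optimal potential error have orders $\sqrt H/T$ and $H/T^2$, where $H$ is as follows.

* For $Q\ge2$ arbitrary blocks, $H=\min\{Q,T\}$. Thus no scheme removes the factor $\sqrt Q$ until $Q$ reaches $T$, and from then on no scheme improves on the Frank–Wolfe rate.
* For arbitrarily many blocks with at most $N$ vertices each, where $N$ exceeds a fixed power of $T$, the value of $H$ lies between $\min\{T,\ln N/\ln T\}$ and $\min\{T,\ln N\ln T\}$. Here the factor $\sqrt Q$ can be removed, and the number of vertices takes its place.

The hard problems have dimension $O(T^3\ln (2TB))$.

The closest lower bounds come from distributed optimization. Arjevani and Shamir [2] proved an $\Omega(1/\epsilon)$ bound on rounds for nonsmooth problems under a span condition on the method, and asked for multi-round bounds without such a condition. Scaman et al. [21] considered a sum of convex functions of which only the sum is assumed Lipschitz. They showed that $O(P^{1/4}/\epsilon)$ rounds suffice and that $\Omega(1/\epsilon)$ rounds are necessary for black-box methods, and they left the optimal rate open. Neither lower bound grows with the number of machines. Theorem 3 raises the bound to $\Omega(\min\{\sqrt Q/\epsilon,1/\epsilon^2\})$ in high dimension, for all schemes. The bounds in [4, 13, 23] restrict the oracle or the operations of the method, and [10] studies the total number of bits.

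Our proof belongs to the family of pointer chasing and round elimination arguments [1, 15, 19], which have been applied to linear programming in [3]. Its new ingredient is a construction in which many blocks hide correlated paths while their Minkowski sum stays small.

The rates $\sqrt Q/T$ and $1/\sqrt T$, and their squares, are essentially known [5, 9, 12, 16, 17]. We derive them again to account for rounded messages. The logit method is built from standard tools of online learning [7, 20]. We have not found its $Q$-free rate in the literature. That rate rests on Proposition 1, an elementary inequality in the spirit of Nikishin's factorization theorem [18].

The algorithms are stated in Section 2 and analyzed in Section 3. Section 4 contains the lower bounds, Section 5 treats traffic assignment, and Section 6 gives some final remarks.

## 2. Algorithm

Fix a horizon $T\ge2$ and a rounding tolerance $\delta\in(0,1]$. Let

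$$\omega_q(e)=\max_{x,x'\in X_q}\langle e,\,x-x'\rangle$$

be the width of block $q$ in the direction $e$. It is a seminorm.

In round $t$, block $q$ receives a forecast $r^t$, responds with $x_q^t\in X_q$, and then learns the actual price $\ell^t$. We put $e^t=\ell^t-r^t$ and $x^t=\sum_qx_q^t$. All blocks use the same one of three rules. Each rule has an associated number $G$, and $\lambda>0$ is a parameter.

**Rule A** (all-or-nothing; $G=T$). Let $x_q^t$ minimize $\langle r^t,\cdot\rangle$ over $X_q$.

**Rule P** (proximal; $G=Q$). With $c=2\lambda/Q$ and any $z_q^0\in X_q$, set
$$x_q^t:=\mathrm{Proj}_{X_q}(z_q^{t-1}-c\,r^t),\qquad z_q^t:=\mathrm{Proj}_{X_q}(z_q^{t-1}-c\,\ell^t).$$

**Rule L** (logit; $G=169\ln N\ln(T+1)$). This rule applies when $X_q=\mathrm{conv}\,V_q$ with $|V_q|\le N$ and $N\ge3$. Define
$$a_{q,t}=\Big(Q^{-2}+\sum_{s\le t}\omega_q(e^s)^2\Big)^{1/2},\qquad \tau_{q,t}=\frac{a_{q,t-1}}{\sqrt{\ln N}},\qquad \theta^t=r^t+\sum_{s<t}\ell^s .$$
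Let $x_q^t$ be the mean of the distribution on $V_q$ proportional to $\exp(-\langle\theta^t,v\rangle/\tau_{q,t})$.

Each block broadcasts its response, rounded to within $\delta/(Q\sqrt P)$ in every coordinate. This takes

$$B=P\,\lceil\log_2(1+Q\sqrt P/\delta)\rceil \tag{2.1}$$

bits. The sum $\hat x^t$ of the rounded responses satisfies $\|\hat x^t-x^t\|\le\delta$.

For general monotone costs, put $\tilde C=C-C(0)$ and proceed as follows.

**Algorithm MON.**

Step 1: $\lambda:=\sqrt G$; $\pi^0:=0$; $t:=1$.

Step 2: $r^t:=C(0)+\pi^{t-1}$; obtain $\hat x^t$ from the blocks.

Step 3: Find $y^t,\pi^t\in\mathbb B$ such that, for all $y,\pi\in\mathbb B$,
$$\langle\tilde C(y^t)-\pi^t,\,y^t-y\rangle\le0,\qquad \langle y^t-\hat x^t+2\lambda(\pi^t-\pi^{t-1}),\,\pi^t-\pi\rangle\le0 .$$

Step 4: $\ell^t:=C(0)+\pi^t$. If $t<T$, then set $t:=t+1$ and go to Step 2.

Step 5: Block $q$ outputs $\bar x_q:=\frac1T\sum_tx_q^t$.

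Step 3 is a continuous variational inequality on a compact convex set, so it has a solution. We fix one selection. With Rule P, both the block step and the multiplier step have order $1/\sqrt Q$, as in [11].

For symmetric costs we use the weighted averaging device of [6, 22]. Let $A_t=t(t+1)/2$.

**Algorithm SYM.**

Step 1: $\lambda:=1/8$; $\tilde x^0:=0$; $t:=1$.

Step 2: $r^t:=t\,C(\tilde x^{t-1})$; obtain $\hat x^t$ from the blocks.

Step 3: $\tilde x^t:=(A_{t-1}\tilde x^{t-1}+t\hat x^t)/A_t$; $\ell^t:=t\,C(\tilde x^t)$. If $t<T$, then set $t:=t+1$ and go to Step 2.

Step 4: Block $q$ outputs $\bar x_q:=\frac1{A_T}\sum_tt\,x_q^t$.

## 3. Convergence

Condition (1.1) has two consequences for the individual blocks. First, widths add under Minkowski sums, so

$$\sum_q\omega_q(e)\le2\|e\|. \tag{3.1}$$

Second, if $d_q\in X_q-X_q$, then every signed sum $\sum_q\pm d_q$ lies in $X-X$. Averaging the squared norms over the signs gives

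$$\sum_q(\mathrm{diam}\,X_q)^2\le4. \tag{3.2}$$

Our first proposition extends (3.1) from one direction to many, with a loss that does not depend on $Q$.

**Proposition 1.** *For any $e^1,\dots,e^T\in R^P$, with $E=(\sum_t\|e^t\|^2)^{1/2}$,*
$$\sum_q\Big(\sum_t\omega_q(e^t)^2\Big)^{1/2}\le5\sqrt{\ln(T+1)}\;E .$$

**Proof.** Let $U_t$ be independent and uniform on $[0,1]$, and let $\xi_t=(U_t+1/T)^{-1/2}$. Then $\mathbb E\,\xi_t^2=\ln(T+1)$. For a nonzero vector $b\in R^T_+$, the inequality $\Pr(U_t>z)\le\exp(-z)$ yields
$$\Pr\Big(\max_t\xi_tb_t<\tfrac12\|b\|\Big)\le\prod_t\exp\Big(\frac1T-\frac{4b_t^2}{\|b\|^2}\Big)=\exp(-3).$$
Hence $\mathbb E\max_t\xi_tb_t\ge0.47\|b\|$.

Now take independent random signs $\varepsilon_t$ and put $\zeta=\sum_t\varepsilon_t\xi_te^t$. Jensen's inequality, applied to all signs but one, shows that the mean of $\omega_q(\zeta)$ over the signs is at least $\max_t\xi_t\omega_q(e^t)$. By (3.1),
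$$0.47\sum_q\Big(\sum_t\omega_q(e^t)^2\Big)^{1/2}\le\mathbb E\sum_q\omega_q(\zeta)\le2\,\mathbb E\|\zeta\|\le2\sqrt{\ln(T+1)}\;E.\qquad\square$$

**Proposition 2.** *Let $0<\lambda\le\sqrt G$. For each of the three rules, any forecasts and prices, and every $u\in X$,*
$$\sum_{t=1}^T\langle\ell^t,\,x^t-u\rangle\le\frac G\lambda+\lambda E^2,\qquad E^2=\sum_{t=1}^T\|e^t\|^2. \tag{3.3}$$

**Proof.** Write $u=\sum_qu_q$ with $u_q\in X_q$.

*Rule A.* Since $\langle r^t,x^t-u\rangle\le0$, we have $\langle\ell^t,x^t-u\rangle\le2\|e^t\|\le1/\lambda+\lambda\|e^t\|^2$.

*Rule P.* Omitting the index $q$ from $x$, $z$ and $u$, the two projections give
$$2c\langle\ell^t,z^t-u\rangle\le\|z^{t-1}-u\|^2-\|z^t-u\|^2-\|z^t-z^{t-1}\|^2,$$
$$2c\langle r^t,x^t-z^t\rangle\le\|z^t-z^{t-1}\|^2-\|x^t-z^t\|^2 .$$
Add $2c\langle e^t,x^t-z^t\rangle\le c^2\|e^t\|^2+\|x^t-z^t\|^2$ and sum over $t$ and $q$. By (3.2), the left side of (3.3) is at most $2/c+cQE^2/2=Q/\lambda+\lambda E^2$.

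*Rule L.* Fix $q$, and abbreviate $\omega_q(e^t)$, $a_{q,t}$ and $\tau_{q,t}$ to $\omega_t$, $a_t$ and $\tau_t$. The function
$$\Phi_\tau(\theta)=-\tau\ln\Big(\frac1{|V_q|}\sum_{v\in V_q}\exp(-\langle\theta,v\rangle/\tau)\Big)$$
is concave in $\theta$ and nondecreasing in $\tau$. It satisfies $\Phi_\tau(0)=0$ and $\Phi_\tau(\theta)\le\langle\theta,u_q\rangle+\tau\ln N$. Moreover $x_q^t=\nabla\Phi_{\tau_t}(\theta^t)$.

Put $\Theta^t=\sum_{s\le t}\ell^s$, so that $\Theta^{t-1}=\theta^t-r^t$ and $\Theta^t=\theta^t+e^t$. Concavity gives
$$\langle r^t,x_q^t\rangle\le\Phi_{\tau_t}(\theta^t)-\Phi_{\tau_t}(\Theta^{t-1}).$$
The values $\langle e^t,v\rangle$ lie in an interval of length $\omega_t$. This fact and Hoeffding's lemma give
$$\langle e^t,x_q^t\rangle\le\Phi_{\tau_t}(\Theta^t)-\Phi_{\tau_t}(\theta^t)+\min\{\omega_t,\ \omega_t^2/(8\tau_t)\}.$$
The last term is at most $3\sqrt{\ln N}\,(a_t-a_{t-1})$, because
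$$a_t-a_{t-1}\ge\frac{\omega_t^2}{2a_{t-1}+\omega_t}\ge\frac13\min\Big\{\omega_t,\frac{\omega_t^2}{a_{t-1}}\Big\}.$$
Since $\tau_t$ is nondecreasing, summation over $t$ yields
$$\sum_t\langle\ell^t,x_q^t-u_q\rangle\le\tau_T\ln N+3\sqrt{\ln N}\,a_T\le4\sqrt{\ln N}\,a_T .$$

Let $\Lambda=\sqrt{\ln N\ln(T+1)}$. We sum over $q$ and apply Proposition 1. The left side of (3.3) is then at most
$$4\Lambda+20\Lambda E\le4\Lambda+100\Lambda^2/\lambda+\lambda E^2 .$$
Finally, $\lambda\le13\Lambda$ implies $4\Lambda\le52\Lambda^2/\lambda$, and (3.3) follows. □

**Theorem 1.** *Suppose that (1.1) holds. Let $G$ be $T$, $Q$ or $169\ln N\ln(T+1)$ according to the rule used, the last requiring at most $N$ vertices per block and $N\ge3$. With $T\ge2$ rounds and the message length (2.1), the output $\bar x=\sum_q\bar x_q$ of algorithm* MON *satisfies*
$$\mathrm{gap}(\bar x)\le\frac{2\sqrt G}T+2\delta .$$
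*If $C=\nabla f$, the output of algorithm* SYM *satisfies*
$$f(\bar x)-\min_Xf\le\frac{17\,G}{T^2}+3\delta .$$

**Proof.** Fix $u\in X$, and consider algorithm MON first. Put $\pi=\tilde C(u)$, which belongs to $\mathbb B$. Monotonicity and the first inequality of Step 3 give $\langle\pi,y^t-u\rangle\le\langle\tilde C(y^t),y^t-u\rangle\le\langle\pi^t,y^t-u\rangle$. Therefore
$$\langle C(u),x^t-u\rangle\le\langle\ell^t,x^t-u\rangle+\langle y^t-x^t,\pi^t-\pi\rangle .$$
Here $e^t=\pi^t-\pi^{t-1}$. By the second inequality of Step 3, the last term is at most
$$\lambda\big(\|\pi^{t-1}-\pi\|^2-\|\pi^t-\pi\|^2-\|e^t\|^2\big)+2\delta .$$
Summing over $t$ and using (3.3), we obtain $T\langle C(u),\bar x-u\rangle\le G/\lambda+\lambda+2\delta T$. This proves the first bound.

For algorithm SYM, put $p^t=C(\tilde x^t)$. We use convexity and the standard inequality [17, Theorem 2.1.5]
$$f(\tilde x^{t-1})\ge f(\tilde x^t)+\langle p^t,\tilde x^{t-1}-\tilde x^t\rangle+\tfrac12\|p^t-p^{t-1}\|^2 .$$
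They give
$$A_tf(\tilde x^t)-A_{t-1}f(\tilde x^{t-1})-tf(u)\le\langle\ell^t,\hat x^t-u\rangle-\frac{t-1}{4t}\|e^t\|^2 .$$
The last coefficient is at least $1/8$ for $t\ge2$, and $\|e^1\|\le2$. Hence (3.3) implies
$$A_T\big(f(\tilde x^T)-f(u)\big)\le8G+\tfrac12+\sum_tt\,\langle p^t,\hat x^t-x^t\rangle .$$
Convexity also gives $A_T(f(\bar x)-f(\tilde x^T))\le-\sum_tt\,\langle C(\bar x),\hat x^t-x^t\rangle$. We add these two inequalities and use $\|p^t-C(\bar x)\|\le3$, $G\ge1$ and $A_T\ge T^2/2$. □

## 4. Lower Bounds

We construct two random problems. In the first, $X$ contains the origin. In the second, $X$ is separated from the origin. We then show that a short protocol cannot tell them apart.

Let $H\ge2$ be even, and let
$$k=MH\ge4,\qquad n\ge10^6k^6,\qquad m=1536\,k^2\lceil\ln n\rceil,$$
where $M$ and $n$ are positive integers. A vector of $R^{mk}$ consists of $k$ pieces of length $m$, one for each *level* $t=1,\dots,k$. A *sign vector* is an element of $\{-1,1\}^m$. A *noisy copy* of a sign vector is obtained by flipping each coordinate independently with probability $1/4$. The indices $j=1,\dots,H$ are grouped into consecutive pairs, and $j'$ denotes the partner of $j$.

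**Trees.** For $i=1,\dots,M$ and $j=1,\dots,H$, tree $(i,j)$ is a complete $n$-ary tree. From the root downward, its edges belong to the *regular* levels $(i-1)H+1,\dots,iH$. If $i\ge2$, these are preceded by one *entry* level, numbered $(i-1)H$. Every edge carries a sign vector, called its *label*. Every node whose outgoing edges are regular carries a sign vector, called its *type*.

Under the *reference law*, all types and all entry labels are independent and uniform. Given these, the regular labels are independent noisy copies of the types of their parent nodes.

A root-to-leaf path defines a *route* in $R^{mk}$, which has the labels of the path in their levels and zeros elsewhere. With $\rho=6\sqrt{kHm}$, put
$$X_{ij}=\rho^{-1}\mathrm{conv}\{\text{routes of tree }(i,j)\},\qquad X_j=\sum_iX_{ij},\qquad X=\sum_jX_j .$$
*Player* $j$ holds the data $D_j$, consisting of the trees $(1,j),\dots,(M,j)$ with their labels and types.

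**The laws $\mathbb P_0$ and $\mathbb P_1$.** The following variables are drawn independently for each level $t$.

1. A uniform sign vector $s_t$, and for each pair $\{j,j'\}$ an independent uniform sign vector $w_{t,j}=-w_{t,j'}$.
2. Sign vectors $\alpha_{t,j}$. Each coordinate of $\alpha_{t,j}$ is taken from $s_t$ or from $w_{t,j}$ according to an independent fair coin.
3. Sign vectors $v_{t,j}$. If $H$ does not divide $t$, then $v_{t,j}=w_{t,j}$. If $H$ divides $t$ and $t<k$, then $v_{t,j}$ is a fresh noisy copy of $\alpha_{t,j}$. At level $k$, we set $v_{k,j}=w_{k,j}$ under $\mathbb P_0$, and we take a fresh noisy copy of $\alpha_{k,j}$ under $\mathbb P_1$.

In each tree we independently *mark* a uniformly random root-to-leaf path. The marks are not given to the players. In tree $(i,j)$, the marked edge of regular level $t$ receives the label $v_{t,j}$, and its parent node receives the type $\alpha_{t,j}$. The marked entry edge receives the label $-v_{(i-1)H,\,j'}$. All remaining types and labels are drawn by the rule of the reference law.

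The idea is that a marked edge looks like its siblings to its owner. It can be recognized only after the players have pooled the types at the marked nodes above it, so they advance one level per round. A path that leaves the marked path never returns to it, and this keeps $X$ small.

**Proposition 3.** *Let $\eta=\sqrt H/(48k)$ and $s=(s_1,\dots,s_k)$.*

*(i) Under $\mathbb P_0$, we always have $0\in X$.*

*(ii) Under $\mathbb P_1$, with probability at least $0.999$, every $x\in X$ satisfies $\langle s,x\rangle\ge\eta\sqrt{mk}$.*

*(iii) Under both laws, all $X_{ij}$ and $X_j$ lie in $\mathbb B$, and $X\subset\mathbb B$ with probability at least $0.999$.*

**Proof.** (i) Add all marked routes. At the levels $H,2H,\dots,(M-1)H$, the regular labels cancel the entry labels. At every other level, partners cancel each other.

For (ii) and (iii) we condition on the marks. The variables belonging to different pairs (level, coordinate) are then independent. Consider a fixed path in tree $(i,j)$. Its regular labels are of three kinds:

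* marked labels $w_{t,j}$;
* at most one *departure label*, which is a fresh noisy copy of $\alpha_{t,j}$ and lies on the first unmarked edge or on the last marked edge;
* labels strictly below an unmarked edge, which are uniform and independent of $s$ and of the other trees.

(ii) A departure label has expected inner product $m/4$ with $s_t$. The other regular labels have expectation zero. A marked entry label has expectation $-m/4$, and an unmarked one has expectation zero.

Under $\mathbb P_1$, a path has a departure label exactly when $i=1$ or its entry edge is marked. The expected inner product of a route with $s$ is therefore $m/4$ for $i=1$, and zero for $i\ge2$.

Fix $j$ and one path in each tree of player $j$. The inner product of $s$ with the sum of these routes has mean $m/4$. It is a sum of $mk$ independent terms in $[-2,2]$. By Hoeffding's inequality, it is below $m/8$ with probability at most $\exp(-m/(512k))\le n^{-3k}$. There are at most $Hn^{2k}$ choices. Hence, with probability at least $0.999$, all $x\in X$ satisfy $\langle s,x\rangle\ge Hm/(8\rho)=\eta\sqrt{mk}$.

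(iii) Before scaling, the vectors of one player have entries in $[-2,2]$, so their norm is at most $\rho$.

Next, fix $i$ and one path in each tree $(i,1),\dots,(i,H)$. Write the sum of these routes as $x'+x''$, where $x'$ collects the entry labels and the departure labels. Then $\|x'\|\le2H\sqrt m$.

The vector $x''$ is supported on $mH$ independent coordinates. After partners are cancelled, each coordinate $y$ is a sum of at most $H$ independent uniform signs. With $g$ standard normal, this gives
$$\mathbb E\exp\big(y^2/(4H)\big)=\mathbb E\exp\big(gy/\sqrt{2H}\big)\le\mathbb E\exp(g^2/4)=\sqrt2 .$$
By Markov's inequality, $\|x''\|^2>4mH^2$ has probability at most $\exp(-mH/2)$.

There are at most $Mn^{H(H+1)}$ choices of $i$ and of the paths. So, with probability at least $0.999$, all these sums have norm at most $4H\sqrt m$. Each level is used by at most two values of $i$. A sum of routes from all the trees therefore has squared norm at most $2M\cdot16H^2m\le\rho^2$. □

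We now describe what a player can reveal. Let $Z_t$ consist of the variables drawn in items 1–3 for level $t$, together with the child indices of all marked edges of level $t$. The $Z_t$ are independent, and only the law of $Z_k$ differs between $\mathbb P_0$ and $\mathbb P_1$.

Put $Y_{j,0}=\alpha_{1,j}$. For $t\ge1$, let $Y_{j,t}$ list the child index, the label and the child's type, if any, of each marked edge of player $j$ at level $t$. Thus $Y_{j,t}$ consists of a function of $Z_t$ and, if $t<k$, of $\alpha_{t+1,j}$. We write $Y_j^{<t}$ and $Y_j^{\ge t}$ for the two parts of $Y_j=(Y_{j,0},\dots,Y_{j,k})$. Two facts follow directly from the construction.

* **(F1)** Given $Z=(Z_1,\dots,Z_k)$, the $D_j$ are independent, and the law of $D_j$ depends only on $Y_j$.
* **(F2)** Given $Y_j^{<t}$, the variable $Y_j^{\ge t}$ is independent of $(Z_1,\dots,Z_{t-1})$.

Below, KL denotes relative entropy in natural logarithms, and TV denotes total variation distance. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

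**Proposition 4.** *Under both laws, $D_j$ has the reference law and is independent of the marks. Moreover, let $1\le t\le k$, let $y$ be a value of $Y_j^{<t}$, and let $\mathcal R$ be an event determined by $D_j$ with $\Pr(\mathcal R\mid y)>0$. Then*
$$\mathrm{KL}\big(\mathrm{law}(Y_j^{\ge t}\mid y,\mathcal R)\,\big\|\,\mathrm{law}(Y_j^{\ge t}\mid y)\big)\le\frac1n\ln\frac1{\Pr(\mathcal R\mid y)}. \tag{4.1}$$

**Proof.** The vector $\alpha_{t,j}$ is uniform. Given $\alpha_{t,j}$, the vector $w_{t,j}$ is distributed as a noisy copy of it. So every marked regular label follows the reference rule.

Corresponding coordinates of $\alpha_{t,j}$ and $\alpha_{t,j'}$ are uniform signs with correlation $\frac14-\frac14=0$, and hence are independent. At an entry level, $-v_{t,j'}$ is therefore uniform and independent of $(\alpha_{t,j},v_{t,j})$. Thus $D_j$ has the reference law for every value of the marks.

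For (4.1), consider the trees of player $j$ that have edges at levels $\ge t$. In each of them, take the marked node that precedes the first such level. If that node has a type, the type is recorded in $y$. A *branch* at such a node is an outgoing edge with its label and the whole subtree below it. Given $y$, all these branches are independent. The remaining marks are uniform and independent of $D_j$, and they stay so after conditioning on $\mathcal R$.

An index vector $J$ selects one branch at each of these nodes. Let $\Delta(J)$ be the relative entropy of the law of the selected branches given $(y,\mathcal R)$, with respect to their law given $y$. The $n$ shifts $J+r(1,\dots,1)$ modulo $n$ select disjoint families of branches. Relative entropy with respect to a product measure is superadditive, and conditioning on $\mathcal R$ has total relative entropy $\ln(1/\Pr(\mathcal R\mid y))$. Hence the values of $\Delta$ at the $n$ shifts add up to at most this number.

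The average of $\Delta(J)$ over uniform $J$ is therefore bounded by the right side of (4.1). Since $Y_j^{\ge t}$ is a function of the marked branches and the remaining marks, (4.1) follows from the data processing inequality. □

**Proposition 5.** *Let $B'\ge2$ and $n\ge10^6k^6B'$. Suppose that the $H$ players run a deterministic protocol with at most $k-1$ rounds and messages of $B'$ bits. Then the laws of its transcript under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $0.01$.*

**Proof.** We work under either law. For a transcript $\sigma$ of the first $t-1$ rounds, let $\mathcal R_j(\sigma)$ be the event that $D_j$ is consistent with the messages attributed to player $j$ in $\sigma$. The transcript equals $\sigma$ exactly when all the events $\mathcal R_j(\sigma)$ occur.

Let $\kappa_j(\sigma,Y_j)$ be the law of the next message of player $j$, given $\mathcal R_j(\sigma)$ and $Y_j$. By (F1), the *true process* can be generated by drawing $Z$ and then, in each round, drawing the messages independently from these laws.

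Define an *imitation process* in the same way, except that round $t$ uses the law $\kappa_j(\sigma,Y_j^{<t})$ of the next message given only $\mathcal R_j(\sigma)$ and $Y_j^{<t}$. Whenever a conditioning event is null, a fixed message is sent.

The first $t$ rounds of the imitation depend on $Z$ only through $Z_1,\dots,Z_t$. By Proposition 4, its message laws are the same under $\mathbb P_0$ and $\mathbb P_1$. Its whole transcript therefore has the same law in both cases. It remains to show that the imitation is within $0.005$ of the true process.

Run both processes with the same $Z$. As long as their transcripts agree, couple the messages of each player optimally. Fix $t$ and $j$, put $b=2kHB'$, and call a pair $(\sigma,y)$ *bad* if $\Pr(\mathcal R_j(\sigma)\mid Y_j^{<t}=y)<2^{-b}$.

In the true process, the probability of $\sigma$ given $y$ is at most $\Pr(\mathcal R_j(\sigma)\mid y)$. There are at most $2^{kHB'}$ transcripts. Bad pairs thus have probability at most $2^{-kHB'}$ in the true process.

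Now fix a pair that is not bad. Write $U=Y_j^{\ge t}$ and $\mathcal R=\mathcal R_j(\sigma)$, and let $\mu$ be the next message of player $j$ after $\sigma$. Let $\nu$ be the law of $U$ given $y$, and $\nu'$ its law given $(y,\mathcal R)$. Put
$$d(u)=\mathrm{TV}\big(\kappa_j(\sigma,(y,u)),\,\kappa_j(\sigma,y)\big).$$

In the imitation, (F2) shows that $U$ has law $\nu$ given $(\sigma,y)$. By (4.1), $\mathrm{KL}(\nu'\|\nu)\le(b\ln2)/n$. We also apply (4.1) to each event $\mathcal R\cap\{\mu=\mu_0\}$ and average over $\mu_0$. Since $\mu$ has at most $2^{B'}$ values, the mutual information of $U$ and $\mu$ given $(y,\mathcal R)$ satisfies
$$I(U;\mu\mid y,\mathcal R)\le\mathbb E_\mu\,\mathrm{KL}\big(\mathrm{law}(U\mid y,\mathcal R,\mu)\,\|\,\nu\big)\le\frac{(b+B')\ln2}n .$$
The quantity $\mathbb E_{\nu'}d$ is the TV distance between the joint law of $(U,\mu)$ given $(y,\mathcal R)$ and the product of its marginals. Pinsker's inequality now gives
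$$\mathbb E_\nu d\le\mathrm{TV}(\nu,\nu')+\mathbb E_{\nu'}d\le2\sqrt{\frac{(b+B')\ln2}{2n}}\le3k\sqrt{B'/n}.$$

Consider the event that the transcripts agree before round $t$ and that the messages of player $j$ differ in round $t$. We bound its part on bad pairs by the true process, and its part on the other pairs by the imitation. Its probability is at most $2^{-kHB'}+3k\sqrt{B'/n}$. Summing over $t$ and $j$, the coupling fails with probability at most
$$kH\,2^{-kHB'}+3k^3\sqrt{B'/n}\le0.001+0.003 .\qquad\square$$

We can now prove the main theorem.

**Theorem 2.** *There are absolute constants $\gamma,K>0$ with the following property. Let $T,B\ge1$, and let $H$ be even with $2\le H\le T+1$. Consider either of the following classes of problems satisfying (1.1):*

*(a) problems with $H$ polyhedral blocks;*

*(b) problems with at most $P$ blocks, each having at most $(2TB)^{KH}$ vertices.*

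*There are a dimension $P\le KT^3\ln(2TB)$ and a skew-symmetric linear mapping $C$ for which every scheme with $T$ rounds and $B$-bit messages has, on some problem of the class,*
$$\mathrm{gap}\Big(\sum_qx_q\Big)>\gamma\,\frac{\sqrt H}T$$
*with probability at least $0.9$. The same statement holds for $C(x)=x$, with potential error greater than $\gamma H/T^2$.*

**Proof.** Let $k$ be the least multiple of $H$ that is at least $T+3$. Then $k\le5T$, and so $\eta\ge\sqrt H/(240T)$. Put
$$n=(2kB)^{K_0},\qquad B'=kB+(mk)^2 .$$
Since $m$ is logarithmic in $n$, a sufficiently large absolute integer $K_0$ ensures $n\ge10^6k^6B'$. Furthermore, $mk=O(T^3\ln(2TB))$, and each tree has at most $n^{H+1}$ leaves.

Let $W=[-1,1]^{mk}/\sqrt{mk}$, which is contained in $\mathbb B$, and put $|x|_W=\max_{w\in W}\langle w,x\rangle\le\|x\|$. On the event in Proposition 3(ii),
$$|x|_W\ge\eta\quad\text{for all }x\in X. \tag{4.2}$$

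For the symmetric problem, take $f(x)=\frac12\|x\|^2$. The blocks are the $X_j$ in class (a) and the $X_{ij}$ in class (b). Under $\mathbb P_0$ we have $0\in X$. A point $x$ with potential error at most $\eta^2/32$ therefore satisfies $|x|_W\le\eta/4$.

For the skew-symmetric problem, take $C(x,y)=(y,-x)$ on $R^{2mk}$, with total set $\frac12(X\times W)$. The blocks above are halved and placed in the first factor. In class (a), the set $\frac12(\{0\}\times W)$ is added to the first block. In class (b), it is the sum of $mk$ further blocks, each a public segment. Under $\mathbb P_0$, testing with the points $\frac12(0,w)$ gives
$$\mathrm{gap}\big(\tfrac12(x,y)\big)\ge\tfrac14|x|_W .$$
A gap of at most $\eta/16$ therefore again implies $|x|_W\le\eta/4$.

In all cases, the problem belongs to the stated class whenever $X\subset\mathbb B$. On other inputs we extend the scheme arbitrarily, keeping each output in its block.

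Say that the scheme *succeeds* if its error is at most $\eta^2/32$ or $\eta/16$, respectively. The players can simulate the scheme with messages of $kB$ bits. Player $j$ runs the blocks made from $D_j$, and everyone runs the public blocks with shared coins.

In one more round, each player broadcasts its part of $x$, rounded so that the total error is at most $\eta/8$. For this, $(mk)^2$ bits suffice. The players *accept* if the rounded total $\hat x$ satisfies $|\hat x|_W\le\eta/2$.

Under $\mathbb P_0$, they accept whenever the scheme succeeds. Under $\mathbb P_1$, they accept with probability at most $0.001$, by (4.2). Proposition 5 applies for every fixed value of the coins. Hence the scheme succeeds under $\mathbb P_0$ with probability at most $0.011$.

Since $X\subset\mathbb B$ has probability at least $0.999$, some problem of the class has success probability below $0.1$. The theorem follows with $\gamma=10^{-7}$. □

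**Corollary 1.** *Fix $a\ge2$ and allow messages of $(2PQT)^a$ bits. For $T\ge2$, consider the least error that $T$-round schemes can guarantee with probability $1/2$, under (1.1), in all dimensions.*

*(i) For $Q\ge2$ blocks, the least gap is $\Theta(\sqrt{\min\{Q,T\}}/T)$. For symmetric problems, the least potential error is $\Theta(\min\{Q,T\}/T^2)$.*

*(ii) Suppose that $Q$ is unrestricted and each block has at most $N$ vertices, where $N\ge(2T)^{K_a}$ for a constant $K_a$ depending on $a$. Up to constants depending on $a$, the two errors are at least $\sqrt{H_-}/T$ and $H_-/T^2$, and at most $\sqrt{H_+}/T$ and $H_+/T^2$, where*
$$H_-=\min\{T,\ \ln N/\ln T\},\qquad H_+=\min\{T,\ \ln N\ln T\}.$$

**Proof.** For the upper bounds, use Theorem 1 with $\delta=T^{-2}$ and the best available rule. The length (2.1) is then at most $(2PQT)^2$.

For the lower bounds, apply Theorem 2 with $B$ equal to a large power of $2QT$ in case (i), and of $2T$ in case (ii). The exponent depends only on $a$. Since $P$ is logarithmic in $B$, and $Q\le P$ in class (b), this $B$ exceeds the allowed length. In case (i), take the largest even $H\le\min\{Q,T+1\}$ and add $Q-H$ blocks equal to $\{0\}$. In case (ii), take the largest even $H\le T+1$ with $(2TB)^{KH}\le N$. □

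The dual form of the construction applies to the setting of [21].

**Theorem 3.** *Let $T,B\ge1$ and $Q\ge2$. Suppose that machine $q$ holds a convex function $f_q$ on $R^P$, and that $\sum_qf_q$ is 1-Lipschitz. After $T$ rounds of $B$-bit messages, one designated machine outputs $p\in\mathbb B$. For some $P\le KT^3\ln(2TB)$, every such scheme has, on some input and with probability at least $0.9$,*
$$\sum_qf_q(p)-\min_{\mathbb B}\sum_qf_q>\gamma\,\frac{\sqrt{\min\{Q,T\}}}T .$$

**Proof.** Take the largest even $H\le\min\{Q,T+1\}$, and the parameters from the proof of Theorem 2. Put $f_j(p)=\max_{x\in X_j}\langle-p,x\rangle$ for $j\le H$, and $f_q=0$ for the other machines. The sum is 1-Lipschitz when $X\subset\mathbb B$. Under $\mathbb P_0$ it is nonnegative. Under $\mathbb P_1$, with probability at least $0.998$, it is 1-Lipschitz and its minimum over $\mathbb B$ is at most $-\eta$.

Append two rounds to the scheme. In the first, $p$ is broadcast with error at most $\eta/8$. In the second, each $f_j$ is evaluated at the broadcast point, and its value is broadcast with error at most $\eta/(8H)$. Accept if the total is at most $-\eta/2$.

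Under $\mathbb P_0$ this never happens. On the above event under $\mathbb P_1$, it happens whenever the error of $p$ is at most $\eta/4$. Since $T+2\le k-1$, Proposition 5 bounds the acceptance probability under $\mathbb P_1$ by $0.01$. Finally, $\eta/4\ge\gamma\sqrt{\min\{Q,T\}}/T$. □

**Remark.** For $Q\ge T$, Theorem 3 shows that the plain subgradient method, with error $O(1/\sqrt T)$, is optimal in rounds in these dimensions. It also shows that, for messages of polynomial length, the factor $P^{1/4}$ in [21] cannot be replaced by $P^\beta$ with $\beta<1/6$.

## 5. An Application to Traffic Assignment Problems

Let $\mathcal G=(\mathcal N,\mathcal A)$ be an acyclic network. Commodity $q$ sends a fixed demand from its origin to its destination along a set of admissible routes, and $X_q\subset R^{|\mathcal A|}$ is the resulting set of arc flows. Suppose that the travel cost $C$ is monotone and $L$-Lipschitz, and that the set $X$ of total flows has diameter at most $D$.

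Choose initial flows $x_q^0\in X_q$ whose total $x^0$ is known to all. The sets $(X_q-x_q^0)/D$ and the mapping $z\mapsto C(x^0+Dz)/(LD)$ then satisfy (1.1). This change of variables divides both error measures by $LD^2$.

If every route has at most $h$ arcs and every node has at most $\Delta\ge3$ outgoing arcs, we may take $N=\Delta^h$. By Theorem 1, algorithm MON with Rule L gives

$$\mathrm{gap}(\bar x)\le LD^2\Big(\frac{26\sqrt{h\ln\Delta\,\ln(T+1)}}T+2\delta\Big).$$

For symmetric costs, algorithm SYM gives a potential error of $O(LD^2h\ln\Delta\ln T/T^2)$ when $\delta=T^{-2}$. Neither bound involves the number of commodities.

When the admissible routes are all the origin-destination paths of a subnetwork, Rule L does not enumerate them. The response $x_q^t$ is a logit loading, which Dial's recursion [8] computes in two passes through the network. The width $\omega_q(e^t)$ comes from one shortest path and one longest path computation. Each commodity thus needs $O(|\mathcal A|)$ operations per round.

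The hard problems of class (b) are traffic assignment problems of this kind, with private route sets. Represent each coordinate by two parallel arcs, the coordinate being the difference of their flows, and join these pairs in series. Tree $(i,j)$ becomes a commodity that crosses the pairs belonging to its levels and selects arcs according to its routes. Each public segment becomes a commodity with two routes.

Give the two arcs of coordinate $l$ the costs $c_0\pm C_l$, where the constant $c_0$ makes all costs positive on feasible flows. The total flow through each pair is fixed. Consequently the error measures are unchanged, and the Lipschitz constant and the diameter change by constant factors only.

The route sets must be private for this lower bound. If a commodity is described by a short demand vector, it can broadcast its entire description in one round.

## 6. Conclusion

We have determined, up to constant factors, how the number of rounds needed to decompose problem VI depends on the number of blocks, for messages of polynomial length and unrestricted dimension. The factor $\sqrt Q$ behind the parameter restriction in [11] cannot be removed by any scheme until $Q$ reaches the number of rounds. The problems that force it must have blocks with very many vertices, since $\ln N\ln T$ must be at least of order $Q$. For blocks with fewer vertices, such as commodities with short routes, the logit rule gives a nearly $O(1/T)$ rate for any number of blocks. We have not determined the optimal rate when $Q$ and $N$ are both small, or when the dimension is well below $T^3$.

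## References

[1] N. Alon, N. Nisan, R. Raz and O. Weinstein, "Welfare maximization with limited interaction," *Proceedings of FOCS*, 2015.

[2] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *Advances in Neural Information Processing Systems* 28 (2015), pp. 1756-1764.

[3] S. Assadi, N. Karpov and Q. Zhang, "Distributed and streaming linear programming in low dimensions," *Proceedings of PODS*, 2019.

[4] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," arXiv:1906.10655, 2019.

[5] G. Chen and M. Teboulle, "A proximal-based decomposition method for convex minimization problems," *Mathematical Programming* 64 (1994), pp. 81-101.

[6] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," *Proceedings of ICML*, 2019.

[7] S. de Rooij, T. van Erven, P.D. Grünwald and W.M. Koolen, "Follow the leader if you can, hedge if you must," *Journal of Machine Learning Research* 15 (2014), pp. 1281-1316.

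[8] R.B. Dial, "A probabilistic multipath traffic assignment model which obviates path enumeration," *Transportation Research* 5 (1971), pp. 83-111.

[9] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly* 3 (1956), pp. 95-110.

[10] M. Ghadiri, Y.T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146, 2024.

[11] K. Iwaoka, M. Fukushima and T. Ibaraki, "A primal-dual proximal point algorithm for variational inequality problems," manuscript, February 1994.

[12] A. Juditsky and A. Nemirovski, "Solving variational inequalities with monotone operators on domains given by linear minimization oracles," *Mathematical Programming* 156 (2016), pp. 221-256.

[13] G. Lan, "The complexity of large-scale convex programming under a linear optimization oracle," arXiv:1309.5550, 2013.

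[14] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013. (Source for the inequalities of Hoeffding and Pinsker and the properties of relative entropy used above.)

[15] P.B. Miltersen, N. Nisan, S. Safra and A. Wigderson, "On data structures and asymmetric communication complexity," *Journal of Computer and System Sciences* 57 (1998), pp. 37-49.

[16] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization* 15 (2004), pp. 229-251.

[17] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[18] E.M. Nikishin, "Resonance theorems and superlinear operators," *Russian Mathematical Surveys* 25 (1970), pp. 125-187.

[19] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing* 22 (1993), pp. 211-219.

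[20] A. Rakhlin and K. Sridharan, "Optimization, learning, and games with predictable sequences," *Advances in Neural Information Processing Systems* 26 (2013).

[21] K. Scaman, F. Bach, S. Bubeck, Y.T. Lee and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," arXiv:1806.00291, 2018.

[22] J.-K. Wang and J. Abernethy, "Acceleration through optimistic no-regret dynamics," *Advances in Neural Information Processing Systems* 31 (2018).

[23] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov and D. Kovalev, "Decentralized optimization with coupled constraints," arXiv:2407.02020, 2024.
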